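# The complexity of least squares binary quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-bits scaled binary quantizer replaces each value by a signed sum of $k$ shared scales, so that inner products reduce to bitwise operations. The least squares scales can be found in $O(N\log N)$ time for $k\le2$, while larger $k$ has been handled by heuristics. We determine how hard the general problem is. We give an algorithm that comes within a factor $1+\varepsilon$ of the least error in time $2^{O(k^2)}\varepsilon^{-k/2}N\log N$. Under the Exponential Time Hypothesis, the factor $2^{\Omega(k^2)}$ is needed to guarantee any finite approximation ratio. Under its strong form, the exponent $k/2$ is asymptotically optimal, and exact quantization of a distribution on $N$ values has complexity $N^{k-o(k)}$. Already at three bits, exact quantization of a distribution can encode a decision version of $(\min,+)$-convolution.

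## 1. Introduction

Running a neural network is much cheaper when its inner products can be computed with XNor and bit-counting instructions. Scaled binary quantization allows this by approximating every entry of a tensor by one of the $2^k$ levels $\pm v_1\pm\dots\pm v_k$. The scales $v_i$ are fitted to the tensor, usually by least squares. Earlier work on fitting quantizers falls into three groups.

**Exact methods:** One bit has a closed-form solution [2]. Pouransari, Tu and Tuzel [1] formulated the problem for every $k$ and every distribution. They solved the 2-bits and ternary cases in $O(N\log N)$ time. A fixed codebook with a single free scale can also be fitted exactly [3], and Wei et al. [4] recently determined the complexity of that problem.

**Heuristics:** For $k\ge3$, the scales are chosen greedily from successive residuals [1, 5], or by alternating between signs and scales [6, 7]. These methods need not reach the optimum.

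**Unconstrained levels:** If the $2^k$ levels may be arbitrary numbers, dynamic programming finds the best ones in $O(2^kN)$ time after sorting [8]. The result generally does not support bitwise inner products.

The data are one-dimensional, and both the 2-bits problem and the unconstrained problem are easy. One might therefore expect a fast algorithm for every $k$, at least an approximate one. We show that, under standard hypotheses, the structure that makes inference cheap makes fitting hard.

The closest hardness result we know is that finding a smallest set whose subset sums contain given integers is NP-hard [9]. This does not exclude time polynomial in $N$ and $2^k$, which is the natural budget for a quantizer. Fine-grained lower bounds are known for clustering in dimensions above one [10]. Our reductions pack truth assignments into blocks of digits, as in the lower bounds for Subset Sum [11] and bin packing [12].

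### 1.1 Main contributions

- We give a $(1+\varepsilon)$-approximation algorithm for every number of bits, with running time $2^{O(k^2)}\varepsilon^{-k/2}N\log N$ (Section 2.2).
- We show that every finite approximation ratio requires time $2^{\Omega(k^2)}$. Thus no method that is polynomial in the sizes of the data and the codebook has a multiplicative guarantee (Section 3.1).
- We show that the exponent $k/2$ of $1/\varepsilon$, and the exponent $k$ of $N$ for exact quantization of distributions, are asymptotically optimal (Section 3.2).
- We give an obstruction to extending the $O(N\log N)$ algorithm of [1] even to three bits (Section 3.3).

The lower bounds are conditional on the hypotheses stated in Section 3. Proofs are in the appendices.

## 2. Scaled binary quantization

The input consists of rational values $x_1,\dots,x_N$ with positive integer weights $w_1,\dots,w_N$. We call it a **distribution**, or a **vector** if all weights are 1. The error of the scales $v\in\mathbb R^k$ is

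$$L(v)=\sum_{n=1}^N w_n\min_{\sigma\in\{-1,1\}^k}(x_n-\sigma\cdot v)^2,\qquad L^*=\min_v L(v).\tag{1}$$

This is the $k$-bits problem of [1] for a finitely supported distribution. The minimum exists because each of the finitely many sign assignments gives a linear least squares problem. Reordering or negating scales does not change $L$.

Upper bounds count arithmetic operations. After sorting the values and storing prefix sums of $w_n$, $w_nx_n$ and $w_nx_n^2$, we can evaluate $L(v)$ in $O(2^k(k+\log N))$ operations. We write $[m]=\{1,\dots,m\}$.

### 2.1 Least squares $k$-bits algorithm

Our baseline uses the standard method of enumerating nearest-level assignments [13].

**Proposition 1.** *For fixed $k$, optimal scales for a distribution can be computed in $O(N^k\log N)$ operations.*

### 2.2 Approximate $k$-bits algorithm

The approximation algorithm rests on three facts. At most $k$ well-chosen levels control all the levels in use. Each of them lies near a level of the optimal unconstrained quantizer. Finally, the error grows at most quadratically away from the optimum, so a grid of relative spacing $\sqrt\varepsilon$ is fine enough.

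> **Algorithm 1.** Input: a vector $x$, the number of bits $k$, and $\varepsilon\in(0,1]$. Put $K=2^k$.
>
> 1. Compute optimal unconstrained levels $\mu_1,\dots,\mu_K$ by [8].
> 2. List all *guesses* $(\sigma_i,j_i,e_i)_{i\le g}$. Here $g\le k$, the $\sigma_i\in\{-1,1\}^k$ are linearly independent, $j_i\in[K]$, and the $e_i$ are integers in $[0,\log_2N]$.
> 3. For each guess, take any solution $v$ of $\sigma_i\cdot v=\mu_{j_i}$, $i\le g$. Let $U$ be the least error found. If $U=0$, return the corresponding $v$.
> 4. Put $\theta=\varepsilon U/(5k^4K^3)$. For each guess, choose $\Delta_i>0$ with $\theta/4\le2^{e_i}\Delta_i^2\le\theta$. For all integers $|t_i|\le10k^2K^2/\sqrt\varepsilon$, take a solution of $\sigma_i\cdot v=\mu_{j_i}+t_i\Delta_i$, $i\le g$. Return the best $v$ found.

**Theorem 2.** *Algorithm 1 returns $v$ with $L(v)\le(1+\varepsilon)L^*$. Its number of operations is*

$$O(N\log N+2^kN)+2^{O(k^2)}(\log N)^{k+1}\varepsilon^{-k/2},$$

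*which is at most $2^{O(k^2)}\varepsilon^{-k/2}N\log N$.*

Proposition 1 and Theorem 2 are proved in Appendix A.

## 3. Lower bounds

We use two hypotheses about satisfiability of formulas with $n$ variables [16].

- **ETH:** For some $c>0$, 3-SAT has no $O(2^{cn})$ time algorithm.
- **SETH:** For every $c<1$, there is a $q$ such that $q$-SAT has no $O(2^{cn})$ time algorithm.

The excluded running times may carry any polynomial factor in the bit length of the input numbers. The bounds hold even for computing only the error. They therefore also hold for computing scales of polynomial bit length, from which the error can be evaluated.

The first two reductions pass through a common problem. A **subset system** with $r$ unknowns and range $R\ge1$ specifies a set $B_I\subseteq\{0,\dots,R\}$ for each nonempty $I\subseteq[r]$. A solution is a vector $a\in\mathbb Z^r$ such that

$$\sum_{i\in I}a_i\in B_I\qquad\text{for every nonempty }I\subseteq[r].\tag{2}$$

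In Appendix B we encode a sparse formula as such a system, with each unknown holding only slightly more than $n/r$ bits. This nearly lossless encoding is what makes the exponents tight.

### 3.1 Approximation within any factor

**Theorem 3.** *Under ETH, there is a $c>0$ such that no algorithm decides in time $2^{ck^2}N^{O(1)}$ whether an integer vector has $L^*=0$. Under SETH this holds for every $c<1/4$. Both statements hold for inputs with $\frac78 2^k\le N\le2^k$ whose entries have $O(k\log k)$ bits.*

An algorithm with a finite approximation ratio must attain zero error whenever $L^*=0$, even if the ratio depends on the input. The factor $2^{O(k^2)}$ in Theorem 2 is therefore optimal up to the constant in the exponent. When $N$ is comparable to $2^k$, constant-factor approximation has complexity $N^{\Theta(\log N)}$.

The proof, in Appendix D, forces the levels to form separated runs of consecutive integers, each with one hole. The holes sit at subset sums of the unknowns. Placing a data point at a position forbids a hole there.

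### 3.2 Exact and high-accuracy quantization

**Theorem 4.** *Assume SETH. For every $\delta\in(0,1)$ and $c\ge1$ there is a $k_0$ such that, for every fixed $k\ge k_0$, no algorithm computes*

*(a) $L^*$ for distributions in time $O(N^{(1-\delta)k})$;*

*(b) $L^*$ for vectors in time $O(N^{(1-\delta)k/2})$;*

*(c) a number in $[L^*,(1+\varepsilon)L^*]$, given a vector and $\varepsilon$, in time $O(N^c\varepsilon^{-(1-\delta)k/2})$.*

Part (a) matches Proposition 1, and part (c) matches Theorem 2. Part (b) excludes time $f(k)N^{O(1)}$ for every function $f$, even without weights.

The proof is in Appendix E. For any finite set $A$ of integers, we build data whose error under two levels $z\pm H$ is a constant plus $2H\operatorname{dist}(z,A)^2$. Each of many decision boundaries can then test one constraint in (2).

**Discussion:** A quantizer is *foldable* [1] if each sign is the sign of the current residual. Theorems 3 and 4 also hold for the best foldable quantizer. For solvable systems, each scale in our constructions exceeds the sum of all later scales, and then the residual rule selects a nearest level. For unsolvable systems, our lower bounds on the error hold for all quantizers.

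### 3.3 $3$-Bits quantization

**Theorem 5.** *Let $R,F\ge1$ and $f_1,f_2,f_3:\{-R,\dots,R\}\to\{-F,\dots,F\}$. Then*

$$M=\max\{f_1(a_1)+f_2(a_2)+f_3(a_3):a_1+a_3=2a_2\}$$

*can be computed with $O(R)$ arithmetic operations and one evaluation of $L^*$ for $k=3$. The distribution used has $O(R)$ values, and its values and weights have $O(\log(2RF))$ bits.*

The proof is in Appendix F. For arrays $\alpha,\beta,\gamma$, set $f_1(2i)=\alpha_i$, $f_3(2j)=\beta_j$ and $f_2(l)=-\gamma_l$, and make all other entries very negative. Then $M\le0$ exactly when $\alpha_i+\beta_j\le\gamma_{i+j}$ for all $i,j$.

Cygan et al. [18] showed that a $T(n)$ time algorithm for this test gives a $\widetilde O(nT(\sqrt n))$ time algorithm for $(\min,+)$-convolution of arrays with polynomially bounded entries. An $O(N\log N)$ algorithm for 3-bits quantization of distributions would thus compute this convolution in time $\widetilde O(n^{3/2})$.

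## 4. Conclusion

Under ETH, approximate least squares binary quantization costs $2^{\Theta(k^2)}$ up to polynomial factors. Under SETH, the optimal exponents of $1/\varepsilon$ and of the number of distinct values are asymptotically $k/2$ and $k$.

Two constants remain undetermined: the coefficient of $k^2$, and the exact exponent for unweighted vectors, which lies asymptotically between $k/2$ and $k$. Our bounds concern worst-case inputs and do not imply that the tensors of trained networks are hard to quantize.

## Appendix A. Analysis of the algorithms

**Proof of Proposition 1.** The case $k=1$ has a closed form, so let $k\ge2$. Consider the hyperplanes $d\cdot v=x_n$ and $d\cdot v=0$, for all $n$ and all nonzero $d\in\{0,\pm1\}^k$. We have

$$(x-\sigma\cdot v)^2-(x-\sigma'\cdot v)^2=4\Big(\tfrac{\sigma-\sigma'}2\cdot v\Big)\Big(\tfrac{\sigma+\sigma'}2\cdot v-x\Big).$$

Hence one nearest-level assignment is valid throughout each open cell of the arrangement, and by continuity on its closure.

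An arrangement of $O(N)$ hyperplanes in fixed dimension $k$ can be constructed in $O(N^k)$ operations [14]. For each cell we find its assignment by binary search, and solve the corresponding least squares problem using prefix sums. Some closed cell contains an optimum, so the best of these solutions is optimal. ∎

**Proof of Theorem 2.** Fix an optimum $v^*$ and a nearest-level assignment for it. Let $\omega_\sigma$ be the number of entries assigned to $\sigma$. Since $v^*$ minimizes the quadratic error of this assignment, every $y\in\mathbb R^k$ satisfies

$$L(v^*+y)\le L^*+\sum_\sigma\omega_\sigma(\sigma\cdot y)^2.$$

Among the vectors $\sqrt{\omega_\sigma}\,\sigma$, choose a basis $\sqrt{\omega_i}\,\sigma_i$, $i\le g$, of their span with maximum volume. This is a barycentric spanner in the sense of [15]. By Cramer's rule, each $\sqrt{\omega_\sigma}\,\sigma$ has coefficients in $[-1,1]$ in this basis. Cauchy–Schwarz gives

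$$L(v^*+y)\le L^*+kK\sum_{i\le g}\omega_i(\sigma_i\cdot y)^2.\tag{3}$$

The optimal unconstrained quantizer has error at most $L^*$. It sends at least $\omega_i/K$ of the entries assigned to $\sigma_i$ to a single level $\mu_{j_i}$. Summing $(a-b)^2\le2(a-x)^2+2(x-b)^2$ over these entries gives

$$\omega_i(\sigma_i\cdot v^*-\mu_{j_i})^2\le4KL^*.\tag{4}$$

Consider the guess with these $\sigma_i,j_i$ and with $e_i=\lfloor\log_2\omega_i\rfloor$. By (3) and (4), step 3 yields $L^*\le U\le5k^2K^2L^*$.

Suppose $U>0$, and let $t_i$ be the integer nearest to $(\sigma_i\cdot v^*-\mu_{j_i})/\Delta_i$. By (4),

$$|t_i|\le\tfrac12+\sqrt{16KU/\theta}\le10k^2K^2/\sqrt\varepsilon,$$

so step 4 tries this choice. The resulting $v=v^*+y$ satisfies $\omega_i(\sigma_i\cdot y)^2\le\theta$. By (3), $L(v)\le L^*+k^2K\theta\le(1+\varepsilon)L^*$.

There are at most $k\,(K^2(1+\log_2N))^k$ guesses, each with at most $(21k^2K^2/\sqrt\varepsilon)^k$ grid points. This proves the first time bound. The second follows from $(\ln N)^k\le k!\,N$. ∎

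## Appendix B. Subset systems

We use the sparsification lemma [16, 17]. For every $q$ and $\delta>0$ there is a $D$ such that any $q$-CNF formula on $n$ variables can be written, in time $2^{\delta n}n^{O(1)}$, as a disjunction of at most $2^{\delta n}$ $q$-CNF formulas in which each variable occurs at most $D$ times.

**Lemma 6.** *Fix $q$, $D$ and $\delta>0$. There is an $r_0$ such that the following holds for all large $n$ and all $r_0\le r\le n$. Given a $q$-CNF formula on $n$ variables, each occurring at most $D$ times, we can construct a subset system with $r$ unknowns and*

$$\log_2R\le(1+\delta)\,n/r+\log_2r+O(1)$$

*that is solvable exactly when the formula is satisfiable. The construction takes time $2^rR\,n^{O(1)}$.*

**Proof.** Each unknown will be a binary word divided into fields. A small fraction of the fields is left blank, so that the variables of a clause can be read from the sum of their words.

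*Types and fields.* Call two variables neighbors if they share a clause. Greedily color the variables with $C=O(1)$ colors so that neighbors, and variables with a common neighbor, have different colors. Let $c(\xi)$ be the color of $\xi$, and let $n_c$ be the number of variables of color $c$.

Fix an integer $t\ge2$ with $(t+1)/(t-1)\le1+\delta$. A *type* is a pair $(c,\lambda)\in[C]\times\mathbb Z_t$, and a *field* is a vector $p\in\mathbb Z_t^C$. Field $p$ is *blank* for type $(c,\lambda)$ if $p_c=\lambda$. There are $d=t^C$ fields, and $d'=(1-1/t)d$ of them are nonblank for each type.

*Placing the variables.* Give each variable $\xi$ an independent uniform label $\lambda(\xi)\in\mathbb Z_t$, and the type $(c(\xi),\lambda(\xi))$. Define its field $p(\xi)$ as follows.

- For each neighbor $\xi'$, coordinate $c(\xi')$ equals $\lambda(\xi')$.
- Coordinate $c(\xi)$ equals $\lambda(\xi)$ plus an independent uniform nonzero residue.
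- All other coordinates are independent and uniform.

The coloring makes this well defined. The field $p(\xi)$ is nonblank for the type of $\xi$, and blank for the type of every neighbor of $\xi$.

The pair $(\lambda(\xi),p(\xi))$ is uniform over its $td'$ possible values. It depends on $C+1$ random choices, each of which affects $O(1)$ variables. So the number of variables with a given type $(c,\lambda)$ and a given nonblank field has mean $n_c/(td')$ and variance $O(n)$. Apply the method of conditional expectations to the sum of the squared deviations. In deterministic polynomial time, this gives a placement in which every such count is at most $n_c/(td')+O(\sqrt n)$.

*Words.* Put $\ell=\lceil(1+1/t)n/(d'r)\rceil$. Give each type just enough words to hold its variables with at most $\ell$ variables in any field of any word. The total number of words is at most

$$\frac{n/d'+O(\sqrt n)}{\ell}+Ct\le\frac{(1+O(n^{-1/2}))\,r}{1+1/t}+Ct\le r$$

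for large $n$ and $r_0$. Add empty words to reach $r$.

Each field has $\ell+\lceil\log_2q\rceil$ bits. Variable $\xi$ owns one of the lowest $\ell$ bits in field $p(\xi)$ of its word. A word is *valid* if all its unowned bits are zero, so tuples of valid words correspond to truth assignments. Take $R=r\,2^{d(\ell+\lceil\log_2q\rceil)}$, which satisfies the stated bound.

*Constraints.* The variables of a clause have different colors, so they lie in different words. Let $I$ be the set of these words. Adding at most $q$ valid words causes no carry between fields. For each $\xi$ in the clause, field $p(\xi)$ is zero in the other words of $I$. Hence the bit of $\xi$ appears unchanged in $\sum_{i\in I}a_i$.

Let $B_I$ consist of the integers in $[0,R]$ whose bits satisfy every clause with word set $I$. When $|I|=1$, also require validity. The solutions of (2) are exactly the satisfying assignments. ∎

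We may assume that every $B_I$ is nonempty, since otherwise the system is plainly unsolvable. To pass to signed sums, put $m=r+1$ and $B_\emptyset=\{0\}$. For $I\subseteq[r]$, let $s^I\in\{-1,1\}^m$ equal $-1$ exactly on $I$, and set

$$A_{s^I}=B_I,\qquad A_{-s^I}=-B_I.$$

This defines $A_s\subseteq\{-R,\dots,R\}$ for every $s\in\{-1,1\}^m$. For the all-ones vector we have $A_{\mathbf1}=\{0\}$.

**Lemma 7.** *If the system is solvable, some $u\in[-R,R]^m$ has $s\cdot u\in A_s$ for all $s$. Otherwise, every $u\in\mathbb R^m$ has $\operatorname{dist}(s\cdot u,A_s)\ge1/(2m)$ for some $s$.*

**Proof.** Given a solution $a$, take $u_i=-a_i/2$ for $i\le r$ and $u_m=\sum_ia_i/2$. Then $s^I\cdot u=\sum_{i\in I}a_i$.

Conversely, suppose all distances are below $1/(2m)$, and let $b_I\in B_I$ be nearest to $s^I\cdot u$. For nonempty $I$, the identity $s^I=\sum_{i\in I}s^{\{i\}}-(|I|-1)\mathbf1$ gives

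$$\Big|b_I-\sum_{i\in I}b_{\{i\}}\Big|<\frac{2|I|}{2m}<1.$$

The left side is an integer, so $a_i=b_{\{i\}}$ is a solution. ∎

## Appendix C. Rigidity of the scales

The reductions place data in $2^m$ distant windows. Here we show that a quantizer serving these windows must have the intended form.

Let $k>m$ and $\rho>0$, and put $T_j=(20k)^{m+1-j}\rho$ for $j\in[m]$. *Window $s$* is the interval of radius $\rho$ around $s\cdot T$, where $s\in\{-1,1\}^m$. Summing a geometric series after the first nonzero coordinate gives

$$|f\cdot T|\ge17k\rho\qquad\text{for every nonzero }f\in\mathbb Z^m\text{ with }\|f\|_\infty\le2k.\tag{5}$$

Call $v$ *aligned* if $v_j=T_j+u_j$ with $|u_j|\le\rho$ for $j\le m$, and $0\le v_j\le\rho$ for $j>m$. Every level whose first $m$ signs are $s$ then lies within $k\rho$ of $s\cdot T$. By (5), a point of window $s$ has its nearest level among these levels.

**Lemma 8.** *Let $v\in\mathbb R^k_{\ge0}$ and $\Sigma\subseteq\{-1,1\}^k$, with $|\Sigma|\ge\frac782^k$. Suppose that $\sigma\cdot v$ lies in a window for every $\sigma\in\Sigma$, and that no window receives more than $2^{k-m}$ members of $\Sigma$. Then $v$ is aligned after reordering.*

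**Proof.** Fix $i$, and pair the sign vectors that differ only in coordinate $i$. At least $\frac382^k$ pairs lie entirely in $\Sigma$. For such a pair, let $s$ and $s'$ be the windows of the members with $\sigma_i=1$ and $\sigma_i=-1$. Then

$$|v_i-d\cdot T|\le\rho,\qquad d=(s-s')/2\in\{0,\pm1\}^m.$$

By (5), $d$ is the same for all these pairs. If $d$ has $g$ nonzero coordinates, then $s$ has at most $2^{m-g}$ possible values. Thus $\frac382^k\le2^{k-g}$, and $g\le1$. So each scale is within $\rho$ of zero or of some $T_j$.

Let $n_j$ be the number of scales near $T_j$, and let $e_j(\sigma)$ be the sum of their signs in $\sigma$. If $\sigma\in\Sigma$ lands in window $s$, then $|(e(\sigma)-s)\cdot T|\le(k+1)\rho$. By (5), $e(\sigma)=s$.

A sum of $n_j$ independent random signs therefore equals $\pm1$ with probability at least $7/8$. This probability is zero for even $n_j$, and at most $3/4$ for odd $n_j\ge3$. Hence $n_j=1$ for every $j$. ∎

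## Appendix D. Zero-error quantization

We prove Theorem 3. Given a subset system, choose $b$ with $16R\le2^b<32R$, and put $k=m+b+1$ and $\rho=2^b$. The $b+1$ scales

$$\tfrac{2^b+1}2,\quad 2^{b-2},\ 2^{b-3},\ \dots,\ 1,\ \tfrac12\tag{6}$$

have the signed sums $P=\{\pm1,\pm2,\dots,\pm2^b\}$. Define

$$Y_{\mathbf1}=P,\qquad Y_s=\{y\in\mathbb Z:|y|\le2^b-R\}\setminus A_s\quad(s\ne\mathbf1).$$

The input vector lists the integers $s\cdot T+y$ for all $s$ and all $y\in Y_s$. They have $O(k\log k)$ bits. Since

$$\tfrac782^{b+1}\le2^{b+1}-4R\le|Y_s|\le2^{b+1},$$

we have $\frac782^k\le N\le2^k$.

**A solution gives zero error.** Take $u$ from Lemma 7, and use the scales $T_j+u_j$ together with (6). The levels with first signs $s$ are $s\cdot T+z+P$, where $z=s\cdot u\in A_s$. For $s=\mathbf1$ we have $z=0$. For other $s$, every $y\in Y_s$ satisfies $0<|y-z|\le2^b$. So every entry is a level.

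**Zero error gives a solution.** Suppose $L(v)=0$, with $v\ge0$. Choose one representing sign vector for each entry. These vectors satisfy the hypotheses of Lemma 8, so we may assume that $v$ is aligned. If $P'$ is the set of signed sums of the last $b+1$ scales, then

$$Y_s\subseteq s\cdot u+P'\qquad\text{for every }s.$$

For $s=\mathbf1$, comparing sizes gives $P=\mathbf1\cdot u+P'$. Both $P$ and $P'$ are symmetric about zero, so $\mathbf1\cdot u=0$ and $P'=P$.

For $s\ne\mathbf1$, put $z=s\cdot u$. Both of $\pm(2^b-R)$ belong to $Y_s\subseteq z+P$, so $z$ is an integer with $|z|\le R$. Also $z\notin z+P$, and so $z\notin Y_s$. Therefore $z\in A_s$. By Lemma 7, the system is solvable.

**Running time.** Sparsify a $q$-CNF formula with parameter $\delta$, and apply Lemma 6 with $r=\lceil\sqrt n\rceil$. Then $k\le(2+\delta)\sqrt n+O(\log n)$, and each vector is built in time $2^{O(\sqrt n)}$. An algorithm with time $2^{ck^2}N^{O(1)}$ would decide $q$-SAT in time

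$$2^{(\delta+c(2+\delta)^2+o(1))n}$$

for every $q$ and $\delta>0$. This contradicts SETH if $c<1/4$, and ETH if $c$ is small enough. ∎

## Appendix E. Exact and high-accuracy quantization

We first build the data for one decision boundary. The parameters $J$ and $\varphi$ are varied only in Appendix F.

**Lemma 9.** *Let $R\ge1$, $H\ge6R$ and $J\ge3H/4$ be integers. Let $A\subseteq\{-R,\dots,R\}$ be nonempty, and let $\varphi:A\to[-\frac14,\frac14]$ take rational values. There is an explicit distribution with $|A|+1$ values and total weight $2J$ with the following properties.*

*(i) Its two end values lie within $2R$ of $-H$ and $H$, and each has weight at least $H/2$.*

*(ii) For $|z|\le H/2$ and $h=H+\eta\ge0$, its error under the two levels $z\pm h$ is*

$$E_0+2J\eta^2+2(J-h)z^2+2h\,\pi(z),\qquad\pi(z)=\min_{a\in A}\big((z-a)^2-\varphi(a)\big),\tag{7}$$

*where $E_0\le10JRH$ does not depend on $z$ or $h$.*

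**Proof.** Put $S(a)=JH-a^2/2+\varphi(a)/2$ for $a\in A$, and $S(\pm J)=0$. For consecutive elements $a<a'$ of $A\cup\{-J,J\}$, place weight $w=a'-a$ at

$$y=\frac{S(a)-S(a')}{a'-a}.$$

If $a,a'\in A$, this value is within $1/4$ of $(a+a')/2$. The two end values differ from $\mp H$ by at most $(HR+R^2)/(J-R)\le2R$, and their weights are at least $J-R\ge H/2$. This proves (i), and shows that the values are in increasing order.

By telescoping, $\sum wy=0$. Splitting the list at $a\in A$ leaves weight $J+a$ on the left and $J-a$ on the right, and the right part has $\sum wy=S(a)$. For $z$ between the end values, $\sum w|y-z|$ is the largest of the signed sums given by these splits. Hence

$$\sum w|y-z|=\max_{a\in A}\big(2S(a)+2az\big)=2JH+z^2-\pi(z).$$

The error is

$$\sum w(|y-z|-h)^2=\sum wy^2+2J(z^2+h^2)-2h\sum w|y-z|.$$

This is (7) with $E_0=\sum wy^2-2JH^2$. Since $|y|\le H+2R$, we have $E_0\le2J(4RH+4R^2)\le10JRH$. ∎

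**Construction.** Given a subset system, put $k=m+1$ and choose an integer $H\ge2^{m+19}R$. Set

$$\rho=2H,\qquad W=\big\lceil2^{2m+4}m^2R^4/H^2\big\rceil.$$

Around each center $s\cdot T$, place the distribution of Lemma 9 with $A=A_s$, $J=H$ and $\varphi=0$. Call its constant $E_s$. Window $\mathbf1$ has just the two offsets $\pm H$, so $E_{\mathbf1}=0$. Multiply the weights in that window by $W$. Its purpose is to hold the last scale close to $H$.

Let $E=\sum_sE_s$. Then $E\le10\cdot2^mRH^2$, and $E+H\le2^{m+4}RH^2$.

Suppose $v$ is aligned, with $v_k=H+\eta$, and suppose each $z_s=s\cdot u$ has $|z_s|\le H/2$. Write $D_s=\operatorname{dist}(z_s,A_s)$. By (7),

$$L(v)=E+2HW(\eta^2+D_{\mathbf1}^2)+\sum_{s\ne\mathbf1}\Big(2H\eta^2-2\eta z_s^2+2(H+\eta)D_s^2\Big).\tag{8}$$

**Solvable systems have $L^*\le E$.** In (8), take $u$ from Lemma 7 and $\eta=0$.

**Unsolvable systems have $L^*\ge E+H/(8m^2)$.** It suffices to consider $v\ge0$ with $L(v)\le E+H$. Each end value has weight at least $H/2$. Its squared distance to the nearest level is therefore at most

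$$2^{m+5}RH\le(H/100)^2.$$

So there is a level within $H/50$ of each of the $2^k$ points $s\cdot T\pm H$. These neighborhoods are disjoint, so they account for all sign vectors, two per window.

By Lemma 8 we may assume that $v$ is aligned. The two levels in window $s$ are $s\cdot T+z_s\pm(H+\eta)$. It follows that $|z_s|,|\eta|\le H/50$, so (8) applies.

Since $z_s^2\le2R^2+2D_s^2$, each summand in (8) is at least $HD_s^2-4R^2|\eta|$. Using Lemma 7 and minimizing over $|\eta|$, we obtain

$$\begin{aligned}
L(v)-E&\ge H\sum_sD_s^2+2HW\eta^2-2^{m+2}R^2|\eta|\\
&\ge\frac H{4m^2}-\frac{2^{2m+1}R^4}{HW}\ \ge\ \frac H{8m^2}.
\end{aligned}$$

**Proof of Theorem 4.** The two cases are distinguished by $L^*$. They are also distinguished by a $(1+\varepsilon)$-approximation with

$$\varepsilon=\frac1{2^{m+7}m^2RH},$$

because then $\varepsilon E<H/(8m^2)$.

For fixed $k$, the distribution has $O(R)$ values of $O(\log H)$ bits, and total weight $O(H+R^4/H)$. Repeating each value according to its weight turns it into a vector. We choose $H$ as follows.

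| Part | $H$ | Input | $N$ | Accuracy |
|---|---|---|---|---|
| (a) | $2^{m+19}R$ | distribution | $O(R)$ | exact |
| (b) | $2^{m+19}R^2$ | vector | $O(R^2)$ | exact |
| (c) | $2^{m+19}R$ | vector | $O(R^3)$ | $\varepsilon=\Theta(R^{-2})$ |

In each case, an algorithm of the excluded kind would solve subset systems with $r=k-2$ unknowns in time $O(R^{(1-\delta)k+c'})$, where $c'$ depends only on $c$.

By SETH, choose $q$ such that $q$-SAT has no $O(2^{(1-\delta/2)n})$ time algorithm. Apply sparsification and Lemma 6, both with parameter $\delta/4$. For $k\ge r_0+2$, we can then decide $q$-SAT in time $2^{\beta_kn}n^{O(1)}$, where

$$\beta_k=\frac\delta4+\Big(1+\frac\delta4\Big)\frac{(1-\delta)k+c'}{k-2}.$$

As $k\to\infty$, $\beta_k$ tends to $1-\delta/2-\delta^2/4$. This is a contradiction for all large $k$. ∎

## Appendix F. Least squares $3$-bits quantization

We prove Theorem 5. Let $H=4C_1FR^3$, where $C_1$ is a large absolute integer constant. All implied constants below are absolute and independent of $C_1$.

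Use three copies of Lemma 9, centered at $8H$, $10H$ and $12H$. In copy $j$, take $A=\{-R,\dots,R\}$ and the parameters $J_j,\varphi_j$, and multiply the weights by $\kappa_j$, where

$$(J_1,J_2,J_3)=\big(\tfrac34H,\,3H,\,\tfrac34H\big),\qquad(\kappa_1,\kappa_2,\kappa_3)=(4,1,4),\qquad\varphi_j=\frac{f_j}{100\kappa_jF}.$$

Let $E$ be the $\kappa$-weighted sum of the three constants in (7). It is at most $O(RH^2)$.

**The error near the intended scales.** Let $v=(10H,2H,H)+u$, with $\|u\|_\infty\le H/50$. The positive levels are within $3H/50$ of $7H,9H,11H,13H$. Each copy is quantized by the two levels adjacent to its center. In the notation of (7),

$$(z_1,z_2,z_3)=(u_1-u_2,\ u_1,\ u_1+u_2),\qquad(\eta_1,\eta_2,\eta_3)=(u_3,\ u_2-u_3,\ u_3).$$

The parameters were chosen so that the quadratic terms form a single square:

$$\sum_j\kappa_j\big(2J_j\eta_j^2+2(J_j-H)z_j^2\big)=12Hu_3^2+6H(u_2-u_3)^2-4Hu_2^2=2H(u_2-3u_3)^2.$$

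With $\Phi(u)=(u_2-3u_3)^2+\sum_j\kappa_j\pi_j(z_j)$, we get

$$\frac{L(v)-E}{2H}=\Phi(u)+\frac1H\sum_j\kappa_j\eta_j\big(\pi_j(z_j)-z_j^2\big).\tag{9}$$

**The minimum of $\Phi$.** Choosing $u_3=u_2/3$ removes the first term. For fixed integers $a_j$, the minimum of $\sum_j\kappa_j(z_j-a_j)^2$ subject to $z_1+z_3=2z_2$ is

$$\tfrac29(a_1-2a_2+a_3)^2.$$

Since $|\sum_j\kappa_j\varphi_j(a_j)|\le0.03$, the best triple has $a_1+a_3=2a_2$. Thus $\min\Phi=-M/(100F)$, and the minimum is attained with $\|u\|_\infty\le R$.

**The remainder.** We have $|\pi_j(z)-z^2|\le2R|z|+2R^2$, so the last term of (9) is $O\big(R(\|u\|^2+R^2)/H\big)$.

Also $\pi_j(z)\ge z^2/2-2R^2$, and the forms $z_1$, $z_3$ and $u_2-3u_3$ are linearly independent. Together with $\Phi\ge-0.03$, this gives $\|u\|^2+R^2=O\big(R^2(\Phi(u)+2)\big)$.

For large $C_1$, the last term of (9) is therefore at most $(\Phi(u)+2)/(1000F)$ in absolute value. The minimum of (9) over $\|u\|_\infty\le H/50$ is then within $3/(1000F)$ of $-M/(100F)$. In particular, $L^*\le E+H$.

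**The global optimum lies in this region.** The end values have weight at least $H/2$, so at an optimum each is within $O(\sqrt{RH})$ of a level. For large $C_1$, the four positive levels $c_1<c_2<c_3<c_4$ are therefore within $H/50$ of $7H,9H,11H,13H$.

With $v_1\ge v_2\ge v_3\ge0$, the three largest levels determine

$$v_1=\frac{c_2+c_3}2,\qquad v_2=\frac{c_4-c_2}2,\qquad v_3=\frac{c_4-c_3}2.$$

Hence $\|u\|_\infty\le H/50$. It follows that $M$ is the integer nearest to $50F(E-L^*)/H$. ∎
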